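# Splitting the Squads: A Parallelizable Island of Tractability beyond Greedy Tree Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

Queries of bounded hypertree width can be recognized in LOGCFL, and hence by fast parallel algorithms. Greco and Scarcello enlarged this island of tractability by means of greedy, non-monotone strategies in the Robber and Captain game, which can be found in polynomial time. We ask whether parallelism survives this step.

For the game it does not, unless P = NC. Deciding whether a greedy winning strategy exists is P-complete, and so is deciding whether the greedy hypertree width is at most $k$, for every fixed $k\ge 13$.

For the decompositions it does. With each set of cops on a connected $n$-node hypergraph we associate at most $n$ subsets, its *pieces*, computable in logarithmic space. We prove that every winning strategy, monotone or not, yields a tree projection made of pieces of its cop sets. It follows that the greedy island is properly contained in a class that is recognizable in LOGCFL and whose tree projections are computable in NC².

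The resulting *split hypertree width* is at least the generalized hypertree width and at most both the greedy and the soft hypertree width. Every fixed bound on it can be checked in LOGCFL. It can be smaller than the last two widths simultaneously by a factor of $3/2$, and smaller than any fixed level of the soft hierarchy by a factor of $4/3$.

**Keywords:** Structural Decomposition Methods; Tree Projections; Hypertree Decompositions; Graph Searching Games; Parallel Complexity

## 1. Introduction

We study the parallel complexity of finding structural decompositions of conjunctive queries. Only the hypergraph of a query matters, so the results apply equally to constraint satisfaction problems. Query hypergraphs are assumed to be connected, since connected components can be decomposed separately.

### 1.1. Greedy Tree Projections

Let $\mathcal H_1$ be the hypergraph of a query, and let the hyperedges of $\mathcal H_2$ be the variable sets of the available views. A *tree projection* is an acyclic hypergraph that covers $\mathcal H_1$ and is covered by $\mathcal H_2$. It allows the query to be answered efficiently from the views [8]. However, the class $\mathcal C_{tp}$ of pairs that have one is NP-hard to recognize [14]. One therefore looks for large subclasses that are efficiently recognizable, called *islands of tractability*.

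Tree projections correspond to winning strategies in the Robber and Captain game [15]. In this game every view is a squad of cops, and the Captain may deploy any part of a squad. Greco and Scarcello [16] considered a *greedy* Captain, who must deploy every cop of the squad that stands in or next to the Robber's territory. They showed that the pairs on which he wins form an island $\mathcal C_{gtp}$. This island is larger than the one given by monotone play, which underlies hypertree decompositions.

**Example 1.1.** Following examples in [2, 16], let $\mathcal H_1$ be the path $v_1v_2\cdots v_6$, with views
$$\{v_1,v_2\},\quad\{v_2,v_3\},\quad g=\{v_1,v_3,v_4,v_6\},\quad\{v_4,v_5\},\quad\{v_5,v_6\}.$$
The greedy Captain plays $g$, and the Robber goes, say, to $v_2$. He then plays $\{v_2,v_3\}$, which lets her return to $v_1$, and captures her with $\{v_1,v_2\}$. Without such a retreat he cannot win greedily. If $\{v_3,v_4\}$ were a view, no retreat would be needed. ◁

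### 1.2. Parallel Islands of Tractability

Bounded hypertree width is recognizable in $\mathrm{LOGCFL}\subseteq\mathrm{NC}^2$ [11], and parallel decomposition algorithms have been implemented [9]. The same upper bound holds for the soft hypertree width of Lanzinger et al. [17]. Both bounds rest on monotonicity: the Robber's territory only shrinks, so the game tree is small. A non-monotone strategy may unfold into an exponential tree, and the bound given for $\mathcal C_{gtp}$ in [16] is polynomial time.

Must one give up parallelism to obtain the power of greedy strategies? We answer this question as follows.

▶ We show that non-monotonicity can be removed without knowing the strategy. Each set of cops has at most $n$ *pieces*, which depend only on that set and on $\mathcal H_1$ and are computable in logarithmic space. For every winning strategy, some tree projection consists of pieces of its cop sets (Theorem 3.6).

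▶ We obtain an island $\mathcal C_{split}\supsetneq\mathcal C_{gtp}$ that is recognizable in LOGCFL, with tree projections computable in NC² (Theorems 4.2 and 6.3). Moreover, for fixed width, the greedy variant of any logspace subedge-based method is subsumed by another logspace subedge-based method, played monotonically (Corollary 4.3).

▶ We prove that $\mathcal C_{gtp}$ itself is P-complete, as is deciding whether the greedy hypertree width is at most $k$, for every fixed $k\ge13$ (Theorem 5.2). Thus, unless P = NC, a parallel algorithm that decomposes all greedy instances must also decompose others.

▶ We define *split hypertree width*, which never exceeds the greedy or the soft hypertree width. For every $t\geq 1$, it can be at most $2t$ while both of these are at least $3t$. For each fixed level of the soft hierarchy of [17], it can be at most $3t$ while that level is at least $4t$ (Theorems 6.3 and 6.4).

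**Organization.** Section 2 fixes notation. Section 3 introduces pieces, and Section 4 derives the new island. Section 5 proves P-completeness, and Section 6 compares the width measures. Sections 7 and 8 discuss related literature and open problems.

## 2. Preliminaries

**Hypergraphs and Components.** The hypergraphs of a pair $(\mathcal H_1,\mathcal H_2)$ have the same node set $V$, with $|V|=n$. The hyperedges of $\mathcal H_2$ are called *views* or *squads*. Adjacency and connectivity refer to the Gaifman graph $G$ of $\mathcal H_1$, which joins two nodes if they share a hyperedge. Connected sets are nonempty.

The *frontier* $\mathrm{Fr}(C)$ of a set $C$ consists of $C$ and its neighbors, and its *border* is $\partial C=\mathrm{Fr}(C)\setminus C$. An *$[M]$-component* is a connected component of $G-M$. An *outer component* of a connected set $C$ is a $[\mathrm{Fr}(C)]$-component. Every outer component $K$ of $C$ satisfies $\partial K\subseteq\partial C$. Components are computable in logarithmic space [19].

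**Tree Decompositions and Tree Projections.** A *tree decomposition* of $G$ assigns a set of nodes, called a *bag*, to each vertex of a tree. Every edge of $G$ must lie in a bag, and the vertices whose bags contain a given node must form a nonempty subtree. If each bag is contained in a view, the bags form a tree projection. We use the following standard facts (see [7] for the third).

- **(T1)** Every clique is contained in a bag.
- **(T2)** The vertices whose bags meet a connected set $C$ form a subtree. If the bag of a vertex $p$ contains $\partial C$, then so does the bag of the vertex of this subtree closest to $p$.
- **(T3)** A graph is chordal if, and only if, it has a tree decomposition whose bags are cliques. In that case it has at most $n$ maximal cliques, and a tree decomposition whose bags are exactly these, each occurring once.
- **(T4)** In a chordal graph, every edge of a cycle forms a triangle with a third node of that cycle.

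**The Robber and Captain Game.** A *configuration* $(h,M,C)$ consists of a squad $h$, a *cop set* $M\subseteq h$, and an $[M]$-component $C$ occupied by the Robber. Play starts at $(\emptyset,\emptyset,V)$.

The Captain chooses a squad $h'$ and a cop set $M'\subseteq h'\cap\mathrm{Fr}(C)$. The Robber then chooses an $[M']$-component reachable from $C$ by a path avoiding $M\cap M'=\partial C\cap M'$. If there is none, she is captured. A strategy prescribes a move at each configuration that can arise under it. It is *winning* if the directed graph of these configurations is acyclic.

A strategy is *greedy* if it always takes $M'=h'\cap\mathrm{Fr}(C)$, and takes $h'=h$ whenever $h\cap C\ne\emptyset$. The class $\mathcal C_{gtp}$ consists of the pairs with a greedy winning strategy. It is in P [16].

**Fact 2.1.** *Greedy play divides into rounds of one or two moves. At the start of a round, the Robber's territory $D$ is either $V$ or an $[h']$-component for a squad $h'$. The Captain chooses any squad $h$. The Robber can end the round in exactly those $[h]$-components that are reachable from $D$ avoiding $h\cap\partial D$. The cop sets of the round are $M=h\cap\mathrm{Fr}(D)$ and possibly $h\cap\mathrm{Fr}(C)$ for an $[M]$-component $C$.*

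**Proof.** After the first move, the Robber chooses any $[M]$-component $C$ inside the $[h\cap\partial D]$-component containing $D$. If $C\cap h=\emptyset$, then $C$ is an $[h]$-component and the round ends. Otherwise the next cop set must be $h\cap\mathrm{Fr}(C)$. It contains $\partial C$, so her options are the $[h]$-components inside $C$. □

**Monotone Play.** Let $\mathcal L$ be a list of node sets. A connected set $C$ is *$\mathcal L$-clearable* if some $P\in\mathcal L$ contains $\partial C$ and meets $C$, and every $[P]$-component inside $C$ is in turn $\mathcal L$-clearable. Clearability of $V$ means that one Marshal with squads $\mathcal L$ wins the monotone Robber and Marshal game [2, 13]. The following is standard; the algorithm is that of [11].

**Fact 2.2.**

1. *If $G$ has a tree decomposition whose bags all belong to $\mathcal L$, then $V$ is $\mathcal L$-clearable.*
2. *Given $G$ and $\mathcal L$, deciding whether $V$ is $\mathcal L$-clearable is in LOGCFL. If it is clearable, a tree decomposition whose bags are subsets of members of $\mathcal L$ can be computed in NC².*

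**Proof.** (1) We show by induction on $|C|$ that a connected set $C$ is clearable whenever $\partial C$ lies in a bag. By (T2), some bag $P$ contains $\partial C$ and meets $C$. The $[P]$-components inside $C$ are smaller than $C$ and have their borders in $P$.

(2) An alternating machine follows the definition, storing each component as an index into $\mathcal L$ and one node. It uses logarithmic space. The sets $P\cap C$ in an accepting recursion tree are nonempty and pairwise disjoint, so that tree has at most $n$ vertices. Membership in LOGCFL follows from [20]. An accepting tree can be computed in logarithmic space with a LOGCFL oracle [12], hence in NC². Labeling its vertices by the sets $P\cap\mathrm{Fr}(C)$ gives the decomposition. □

**Widths.** Let $\mathcal H^k$ have as hyperedges the unions of at most $k$ hyperedges of $\mathcal H$. Then $\mathit{ghw}(\mathcal H)$ is the least $k$ with $(\mathcal H,\mathcal H^k)\in\mathcal C_{tp}$, and $\textit{gr-hw}(\mathcal H)$ is the least $k$ with $(\mathcal H,\mathcal H^k)\in\mathcal C_{gtp}$. The hypertree width $\mathit{hw}(\mathcal H)$ is the least $k$ for which $V$ is clearable with the hyperedges of $\mathcal H^k$ [13].

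The soft hierarchy [17, Definition 6] is defined as follows. Fix $k$ and let $E^0$ be the set of hyperedges of $\mathcal H$. The family $\mathrm{Soft}^i_k$ consists of the sets $(\bigcup\lambda)\cap\mathrm{Fr}(C)$. Here $\lambda$ consists of at most $k$ members of $E^i$, and $C$ is $V$ or an $[h]$-component for a hyperedge $h$ of $\mathcal H^k$. The next level uses
$$E^{i+1}=\{e\cap B\mid e\in E^i,\ B\in\mathrm{Soft}^i_k\}.$$
The width $\mathit{shw}^i(\mathcal H)$ is the least $k$ for which some tree decomposition has all its bags in $\mathrm{Soft}^i_k$, and $\mathit{shw}=\mathit{shw}^0$. In [17] the decomposition is also required to be in a normal form. Our statements hold with or without that requirement.

## 3. Splitting Cop Sets into Pieces

In this section we define pieces and show that they suffice to turn any winning strategy into a tree projection.

### 3.1. Pieces

**Definition 3.1.** For $M\subseteq V$, let $\mathcal K(M)$ be the family of all outer components of $[M]$-components. A set $K$ *splits* two nodes if one is in $K$ and the other is outside $\mathrm{Fr}(K)$. Let $\Gamma_M$ be the graph on $V$ joining two distinct nodes whenever no member of $\mathcal K(M)$ splits them. A *piece* of $M$ is a maximal clique of $\Gamma_M$ that is contained in $M$.

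Thus $P$ is a clique of $\Gamma_M$ if, and only if,
$$P\cap K\neq\emptyset\ \Longrightarrow\ P\subseteq\mathrm{Fr}(K)\qquad\text{for all }K\in\mathcal K(M).\tag{1}$$

**Example 3.2.** In Example 1.1, the $[g]$-components are $\{v_2\}$ and $\{v_5\}$. Their outer components are $\{v_4,v_5,v_6\}$ and $\{v_1,v_2,v_3\}$. The maximal cliques of $\Gamma_g$ are these two sets and $\{v_3,v_4\}$. So the only piece of $g$ is $\{v_3,v_4\}$, the view that was missing. ◁

**Lemma 3.3.** *The graph $\Gamma_M$ is a chordal supergraph of $G$. Its maximal cliques are the pieces of $M$ and the sets $\mathrm{Fr}(X)$ for the $[M]$-components $X$. The only maximal clique meeting $X$ is $\mathrm{Fr}(X)$.*

**Proof.** Edges of $G$ satisfy (1). Let $X$ be an $[M]$-component, and suppose that $\mathrm{Fr}(X)$ meets an outer component $K$ of an $[M]$-component $Y$. Then $Y\ne X$, so $X$ avoids $\mathrm{Fr}(Y)$. The set $X$ together with a node of $K\cap\mathrm{Fr}(X)$ is connected and avoids $\mathrm{Fr}(Y)$. Hence $X\subseteq K$, and $\mathrm{Fr}(X)$ satisfies (1).

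A node outside $\mathrm{Fr}(X)$ lies in an outer component of $X$, which splits it from every node of $X$. Therefore $\mathrm{Fr}(X)$ is the only maximal clique meeting $X$. A maximal clique meeting no $[M]$-component lies in $M$, and is a piece.

It remains to prove chordality. Let $u,v$ be nonadjacent nodes of a cycle in $\Gamma_M$, say with $u\in K$ and $v\notin\mathrm{Fr}(K)$, where $K$ is an outer component of the $[M]$-component $Y$. By (1), each of the two arcs from $u$ to $v$ has an inner node in $\partial K$. Since $\partial K\subseteq\mathrm{Fr}(Y)$ is a clique of $\Gamma_M$, the cycle has a chord. □

**Lemma 3.4.** *Every set $M$ has at most $n$ pieces, and they can be listed in logarithmic space from $G$ and $M$.*

**Proof.** The bound follows from (T3). The graph $\Gamma=\Gamma_M$ is computable in logarithmic space, and we may assume it is not complete.

Let $P$ be a maximal clique. Choose a component $C$ of $\Gamma-P$ whose $\Gamma$-neighborhood $S\subseteq P$ is inclusion-maximal. By (T2) and (T3), applied to $\Gamma$, the set $S$ lies in a clique that meets $C$. Hence $S\ne P$, and we can pick $u\in P\setminus S$. Then $C$ is a component of the graph obtained from $\Gamma$ by deleting $u$ and its neighbors.

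Moreover, $P$ is exactly the set of nodes that are equal or adjacent to each node of $S\cup\{u\}$. Indeed, such a node outside $P$ would contradict the maximality of $S$. So $P$ is determined by $u$ and one node of $C$. We try all pairs of nodes and keep the resulting sets that are maximal cliques contained in $M$. □

By (1), a piece of $M$ is not split by the members of $\mathcal K(M)$. The next lemma extends this to the outer components of *every* connected set that avoids the piece. This is what lets us combine pieces of different cop sets.

**Lemma 3.5.** *Let $P$ be a piece of $M$, let $Y$ be a connected set disjoint from $P$, and let $K$ be an outer component of $Y$ that meets $P$. Then $P\subseteq\mathrm{Fr}(K)$.*

**Proof.** Let $X$ range over the $[M]$-components. By Lemma 3.3, $P\not\subseteq\mathrm{Fr}(X)$. So $P$ meets an outer component $K_X$ of $X$, and $P\subseteq\mathrm{Fr}(K_X)$ by (1). The set $\mathrm{Fr}(K_X)$ meets no other outer component of $X$. Hence the intersection of all these sets satisfies (1), and the maximality of $P$ gives
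$$P=\bigcap_X\mathrm{Fr}(K_X).\tag{2}$$

Fix $w\in Y$. By (2), there is an $X$ with $w\notin\mathrm{Fr}(K_X)$. For each such $X$, let $Z_X$ be the outer component of $K_X$ containing $w$. Choose $X$ so that $Z_X$ is inclusion-maximal.

We claim that $\partial Z_X\subseteq P$. Otherwise, take $v\in\partial Z_X\setminus P$ and, by (2), an $X'$ with $v\notin\mathrm{Fr}(K_{X'})$. Since $v\in\partial K_X\subseteq\partial X$, we have $X'\ne X$ and $X\not\subseteq K_{X'}$. Thus $X$ lies in another outer component of $X'$, and $K_{X'}$ avoids $\mathrm{Fr}(X)$. So $K_{X'}$ lies in an outer component of $X$. Because $K_{X'}$ meets $P$, this component is $K_X$. It follows that the connected set $Z_X\cup\{v\}$ avoids $\mathrm{Fr}(K_{X'})$. Then $Z_{X'}\supsetneq Z_X$, a contradiction.

The set $Y$ is connected, contains $w$, and avoids $P\supseteq\partial Z_X$. Hence $Y\subseteq Z_X$, and so $K_X$ avoids $\mathrm{Fr}(Y)$. Take $u\in K\cap P$. Since $u\in\mathrm{Fr}(K_X)$, the set $K_X\cup\{u\}$ is connected, and it avoids $\mathrm{Fr}(Y)$. Therefore $K_X\subseteq K$ and $P\subseteq\mathrm{Fr}(K_X)\subseteq\mathrm{Fr}(K)$. □

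### 3.2. From Strategies to Decompositions

**Theorem 3.6.** *Let $\sigma$ be any winning strategy of the Captain on $(\mathcal H_1,\mathcal H_2)$. Then $G$ has a tree decomposition in which every bag is a piece of a cop set played by $\sigma$.*

**Proof.** Let $\mathcal L$ be the set of these pieces. We work with decompositions that leave some regions unfinished. A *draft* is a tree decomposition of $G$ in which some vertices are marked *open*, subject to two conditions:

- each open vertex carries a connected set $X$, its *hole*, such that its bag is $\mathrm{Fr}(X)$ and no other bag meets $X$;
- the bag of every other vertex belongs to $\mathcal L$.

By Lemma 3.3 and (T3), each cop set $M$ played by $\sigma$ gives a draft whose holes are the $[M]$-components. We need a draft without holes.

*Claim. Let $\Delta$ be a draft with a hole $X$, and let $\Delta'$ be a draft whose holes are all outer components of $X$. Then there is a draft whose holes are all holes of $\Delta$ other than $X$.*

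Let $p$ be the vertex of $\Delta$ carrying $X$. Fix a hole $K$ of $\Delta'$, and let $T_K$ be the subtree of $\Delta$ whose bags meet $K$. Note that $p\notin T_K$.

Every bag of $T_K$ is contained in $\mathrm{Fr}(K)$. At a vertex that is not open, the bag is a piece disjoint from $X$, and Lemma 3.5 applies. At an open vertex with hole $Y$, the set $Y$ avoids $\mathrm{Fr}(X)$ and $\mathrm{Fr}(Y)$ meets $K$, so $Y\subseteq K$.

Let $q$ be the vertex of $T_K$ closest to $p$. Since $\partial K\subseteq\mathrm{Fr}(X)$, its bag contains $\partial K$, by (T2). In $\Delta'$, replace the vertex carrying $K$ by a copy of $T_K$, and attach its former neighbors to $q$.

The result is a tree decomposition. The nodes of $K$ occur only in the copy, exactly as they do in $\Delta$, so the edges meeting $K$ are covered. The other edges inside $\mathrm{Fr}(K)$ lie in $\partial K$ and are covered at $q$. Every node of the copy outside $K$ belongs to $\partial K$, and its occurrences in the copy form a subtree containing $q$.

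The result is also a draft. The holes in the copy lie in $K$, so they meet no bag outside the copy. The other holes of $\Delta'$ avoid $\mathrm{Fr}(K)$, so they meet no bag in the copy. Performing this replacement once for each original hole of $\Delta'$ proves the Claim.

We now show that, for every configuration $(h,M,C)$ arising under $\sigma$, some draft has only outer components of $C$ as holes. We use induction along the acyclic configuration graph, treating successors first.

Let $\sigma$ play $(h',M')$ at this configuration, and start with the draft whose holes are the $[M']$-components. Suppose a current hole $X$ meets $\mathrm{Fr}(C)$. Then $C\cup X$ is connected and avoids $M\cap M'$, so $(h',M',X)$ is a successor configuration. The induction hypothesis supplies a draft whose holes are outer components of $X$. The Claim then removes $X$ and creates no new hole.

After finitely many such steps, every hole $X$ is an $[M']$-component that avoids $\mathrm{Fr}(C)$. Since $\partial X\subseteq M'\subseteq\mathrm{Fr}(C)$, it is an outer component of $C$. This completes the induction.

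In the initial configuration $C=V$, which has no outer components. The corresponding draft has no holes. □

## 4. A Larger and Parallelizable Island

Greedy strategies draw their cop sets from a short list. We can split all of them in advance, without deciding which ones a winning strategy uses.

**Definition 4.1.** The list $\mathit{split}(\mathcal H_1,\mathcal H_2)$ consists of:

1. the sets $M=h\cap\mathrm{Fr}(D)$, where $h$ is a view and $D$ is $V$ or an $[h']$-component for a view $h'$;
2. the sets $h\cap\mathrm{Fr}(C)$, where $h$ and $M$ are as in (1) and $C$ is an $[M]$-component;
3. the pieces of all the sets in (1) and (2).

The class $\mathcal C_{split}$ consists of the pairs for which $V$ is $\mathit{split}(\mathcal H_1,\mathcal H_2)$-clearable.

**Theorem 4.2.** *We have $\mathcal C_{gtp}\subseteq\mathcal C_{split}\subseteq\mathcal C_{tp}$. Membership in $\mathcal C_{split}$ is in LOGCFL, and a tree projection of any member can be computed in NC².*

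**Proof.** By Fact 2.1, every cop set of a greedy strategy is listed in (1) or (2). If the strategy is winning, Theorem 3.6 gives a tree decomposition whose bags are listed in (3). Fact 2.2(1) now gives the first inclusion.

With $m$ views, the list has $O(m^2n^3)$ members, each contained in a view. By Lemma 3.4, it is computable in logarithmic space. The remaining statements follow from Fact 2.2(2) and the closure of LOGCFL under logspace reductions. □

Theorem 6.3 will show that the first inclusion is proper.

A *subedge function* $f$ assigns to $\mathcal H$ and $k$ a family of subsets of hyperedges of $\mathcal H$ [14]. Let $\mathcal H_f$ be $\mathcal H$ with these sets added as hyperedges. The method defined by $f$ accepts $\mathcal H$ at width $k$ if $\mathit{hw}(\mathcal H_f)\le k$. Its greedy variant accepts if $(\mathcal H,\mathcal H_f^k)\in\mathcal C_{gtp}$, and can be strictly stronger [16]. This gain can always be recovered by adding more subedges.

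**Corollary 4.3.** *Fix $k$. For every logspace computable subedge function $f$, there is a logspace computable subedge function $f'$ such that $(\mathcal H,\mathcal H_f^k)\in\mathcal C_{gtp}$ implies $\mathit{hw}(\mathcal H_{f'})\le k$.*

**Proof.** Let $f'$ return the sets $e\cap P$, where $e$ is a hyperedge of $\mathcal H$ and $P\in\mathit{split}(\mathcal H,\mathcal H_f^k)$. Each such $P$ is covered by $k$ hyperedges of $\mathcal H$, so it is a union of at most $k$ hyperedges of $\mathcal H_{f'}$. Adding subedges does not change $G$. By Theorem 4.2, $V$ is clearable with the hyperedges of $\mathcal H_{f'}^k$. □

## 5. The Complexity of Greedy Strategies

In this section we show that the greedy island itself is P-complete. To cover greedy hypertree width as well, we first encode a choice of views in a single hypergraph.

### 5.1. From Views to Widths

A *$c$-arena* is a connected graph $A$ with a nonempty family $\mathcal F$ of views, each given as a union of $c$ cliques of $A$. Empty cliques are allowed. For $t\ge1$, put $k^*=(c+1)t$ and define a hypergraph $\mathcal H(A,\mathcal F,t)$ as follows.

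Replace each node $v$ by its *class* $\hat v=\{v\}\times\{1,\dots,t\}\times\{0,1\}$ of $2t$ *copies*. For a set $S$, let $\hat S$ be the union of the classes of its nodes. Create the following *labels*, each with a set of copies as its *body*.

- For each view $h=Q_1\cup\dots\cup Q_c$, each $j\le c$ and each $s\le t$, create a label with body $Q_j\times\{s\}\times\{0,1\}$. Let $\Lambda_h$ be the set of these $ct$ labels.
- For every two distinct copies of equal or adjacent nodes, create $2k^*$ labels with that pair as body.

For each set $\lambda$ of fewer than $k^*$ labels that includes no $\Lambda_h$, add a node $z_\lambda$, called a *lock*. Let $Z$ be the set of locks. Each label $\ell$ gives one hyperedge, consisting of its body and all locks $z_\lambda$ with $\ell\notin\lambda$. For fixed $c$ and $t$, the construction takes logarithmic space.

Two copies are adjacent exactly when their originals are equal or adjacent. Each lock is adjacent to every other node, because any two locks together exclude fewer than $2k^*$ labels.

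Consider the squad formed by a set $\lambda$ of fewer than $k^*$ labels. There are two cases.

- **(S1)** The set $\lambda$ includes no $\Lambda_h$. Then the squad misses $z_\lambda$. It leaves a single component, whose frontier is the whole node set.
- **(S2)** The set $\lambda$ includes some $\Lambda_h$, and we speak of an *$h$-squad*. The squad contains $Z\cup\hat h$. It misses a copy of each $v\notin h$, since each of the fewer than $t$ further labels covers at most two copies of $v$. Its components therefore correspond to the $[h]$-components $D$ of $A$. The one corresponding to $D$ consists of the uncovered copies in $\hat D$, and its frontier is $Z\cup\widehat{\mathrm{Fr}(D)}$.

**Lemma 5.1.** *Let $(A,\mathcal F)$ be a $c$-arena and $\mathcal H=\mathcal H(A,\mathcal F,t)$. If the Captain has a greedy winning strategy on $(A,\mathcal F)$, then $\textit{gr-hw}(\mathcal H)\le ct$. Otherwise, $\textit{gr-hw}(\mathcal H)\ge(c+1)t$.*

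**Proof.** When the Captain uses only the squads $Z\cup\hat h$ formed by the sets $\Lambda_h$, the rounds of the two games correspond exactly. This proves the first statement.

Suppose he cannot win greedily on $(A,\mathcal F)$. Let $\mathcal S$ be the family of territories, at the start of a round, from which he cannot force capture. It contains the node set of $A$. For every $D\in\mathcal S$ and every view $h$, some $[h]$-component $D'\in\mathcal S$ is reachable from $D$ by a path avoiding $h\cap\partial D$.

Against squads of fewer than $k^*$ labels, the Robber keeps her territory $C$ in one of two forms: it contains a lock, or it corresponds to some $D\in\mathcal S$. Against a squad of type (S1), she steps to an uncovered lock. Now suppose an $h$-squad is played. If $C$ contains a lock, she can reach every uncovered node, and she chooses a component corresponding to a member of $\mathcal S$.

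Otherwise she lifts the path from $D$ to $D'$. For a node in $D$ she uses a copy in $C$. For a node outside $D\cup h$ she uses a copy outside the new squad. Every remaining node of the path lies outside $\mathrm{Fr}(D)$, and any copy will do. None of these copies lies in both $\partial C$ and the new squad. With at most one more step, inside the last class, she reaches the component corresponding to $D'$. □

### 5.2. P-Completeness

**Theorem 5.2.** *For every fixed $k\ge13$, deciding whether $\textit{gr-hw}(\mathcal H)\le k$ is P-complete under logspace reductions. So is membership in $\mathcal C_{gtp}$.*

**Proof.** Both problems are in P [16], and the first reduces to the second. By Lemma 5.1 with $t=1$ and $c=k$, it suffices to prove hardness of the greedy game on arenas whose node set is a union of 13 given cliques.

We reduce from Cook's path systems problem [6]. Its input consists of propositions, a nonempty set of rules of the form $g\leftarrow\emptyset$ or $g\leftarrow p,q$, and a goal $o$. The question is whether $o$ is derivable.

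Replace each proposition $g$ by three propositions $g_\tau$, one of each *type* $\tau\in\mathbb Z_3$. Replace each rule by the three rules $g_\tau\leftarrow\emptyset$, or $g_\tau\leftarrow p_{\tau+1},q_{\tau+2}$, respectively. This preserves derivability. We may thus assume that the propositions in any one rule have distinct types, and that every type occurs in the head of a rule.

*The graph.* There is a hub $u$. Each proposition $g$ has a *room* $r_g$, a *shelter* $s_g$ and a *bridge* $b_g$. Let $R_\tau$ and $S_\tau$ be the sets of rooms and shelters of type $\tau$. Each type also has a node $y_\tau$ and four *doors* $d^0_\tau,d^1_\tau,e^0_\tau,e^1_\tau$. The edges are as follows.

- The hub and all bridges form a clique, and $b_g$ is adjacent to $r_g$.
- All pairs in $R_\tau\cup S_\tau$ are adjacent, except the pairs $r_g,s_g$.
- Each of $d^0_\tau,d^1_\tau,y_\tau$ is adjacent to $u$ and to all of $R_\tau$.
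- Each of $e^0_\tau,e^1_\tau$ is adjacent to $y_\tau$ and to all of $S_\tau$.

The nodes are covered by the clique of the hub and the bridges, together with four cliques per type:
$$R_\tau\cup\{d_\tau^0\},\qquad \{d_\tau^1\},\qquad S_\tau\cup\{e^0_\tau\},\qquad\{y_\tau,e^1_\tau\}.$$

*The views.* Let $I_0=\{r_o\}$. For a rule $\rho$ with head $g$, let $I_\rho$ consist of $s_g$ and the rooms of its premises. For each of these sets $I$ and each $i\in\{0,1\}$, the view $h(I,i)$ contains all nodes except:

- the nodes of $I$;
- the doors $d^i_\tau$ with $I\cap R_\tau=\emptyset$;
- the doors $e^i_\tau$ with $I\cap S_\tau=\emptyset$.

The omitted nodes are pairwise nonadjacent. After each round, the Robber's territory is therefore a single omitted node.

*If $o$ is derivable, the Captain wins.* A Robber on a door is captured in one round. Indeed, $h(I_0,1-i)$ contains the frontier of $e_\tau^i$, and $h(I_\rho,1-i)$ contains the frontier of $d_\tau^i$ whenever the head of $\rho$ has type $\tau$.

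The Captain starts with $h(I_0,0)$, so the Robber must go to $r_o$ or to a door. Suppose she is at $r_g$, with $g$ derivable and of type $\tau$. He plays $h(I_\rho,0)$, where $\rho$ is the last rule in a derivation of $g$ of minimum height. The border of $\{s_g,e_\tau^0,e_\tau^1\}$ is
$$\big((R_\tau\cup S_\tau)\setminus\{r_g,s_g\}\big)\cup\{y_\tau\}.$$
All these nodes are adjacent to $r_g$ and belong to the view, so she cannot reach $s_g$. She ends on a door or in the room of a premise, which has a derivation of smaller height. Hence she is eventually captured.

*If $o$ is not derivable, the Robber escapes forever.* Call a node *safe* if it is a shelter or the room of an underivable proposition. Each $I$ contains a safe node, so she can end the first round on one. Suppose she is on a safe node of type $\tau$ and the Captain plays $h(I,i)$. Only neighbors of her node can block her. In particular, if she reaches $u$, she can reach every room and shelter of the other two types.

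First let her be at $s_g$. If $I$ contains a shelter of type $\tau$, it is equal or adjacent to $s_g$, and she goes there. Otherwise $e_\tau^i$ is omitted, and she runs through it to $y_\tau$. From there she reaches a safe node of $I$: directly if that node is $r_o\in R_\tau$, and through $u$ otherwise.

Now let her be at $r_g$, with $g$ underivable. If $r_g\in I$, she stays. Otherwise she can reach $u$: through $r_p$ and $b_p$ if $I$ contains a room $r_p\in R_\tau$, and through $d_\tau^i$ if it does not. She can therefore reach every node of $I$ of another type. By direct adjacency, she can also reach every node of $I$ of type $\tau$ other than $s_g$. So she reaches a safe node if $s_g\notin I$. If $s_g\in I$, then $I=I_\rho$ for a rule with head $g$. This rule has an underivable premise, whose room is safe and of another type.

The arena is computable in logarithmic space, which completes the proof. □

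## 6. Applications

We now apply Theorem 4.2 to the views $\mathcal H^k$ and compare the resulting width with earlier ones.

### 6.1. Split Hypertree Width

The *split hypertree width* $\textit{sp-hw}(\mathcal H)$ is the least $k$ such that $(\mathcal H,\mathcal H^k)\in\mathcal C_{split}$.

**Corollary 6.1.** *Every connected hypergraph satisfies*
$$\mathit{ghw}(\mathcal H)\le\textit{sp-hw}(\mathcal H)\le\min\{\textit{gr-hw}(\mathcal H),\ \mathit{shw}(\mathcal H)\}.$$
*For fixed $k$, deciding whether $\textit{sp-hw}(\mathcal H)\le k$ is in LOGCFL. In the positive case, a generalized hypertree decomposition of width at most $k$ is computable in NC².*

**Proof.** The members of $\mathrm{Soft}^0_k$ are listed in item (1) of Definition 4.1, so Fact 2.2(1) gives $\textit{sp-hw}\le\mathit{shw}$. The rest follows from Theorem 4.2, since the list only grows with $k$ and $\mathcal H^k$ is computable in logarithmic space for fixed $k$. □

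To separate these widths, we need two more properties of the construction in Section 5.1.

**Lemma 6.2.** *Let $(A,\mathcal F)$ be a $c$-arena and $\mathcal H=\mathcal H(A,\mathcal F,t)$.*

1. *If $A$ has a tree decomposition whose bags are views or pieces of views, then $\textit{sp-hw}(\mathcal H)\le ct$.*
2. *Take a tree decomposition of $\mathcal H$ in which every bag is covered by fewer than $(c+1)t$ hyperedges. Keep the bags $B\supseteq Z$, and replace each by $\{v\mid\hat v\subseteq B\}$. The result, called its* trace, *is a tree decomposition of $A$ in which every bag lies in a view.*

**Proof.** (1) For a view $h$, the set $M=Z\cup\hat h$ is a squad of $\mathcal H^{ct}$. The members of $\mathcal K(M)$ are the sets $\hat K$ with $K\in\mathcal K(h)$, and their frontiers are $Z\cup\widehat{\mathrm{Fr}(K)}$. Hence $Z\cup\hat P$ is a piece of $M$ whenever $P$ is a piece of $h$. Replacing each bag $B$ by $Z\cup\hat B$ gives a tree decomposition with bags in $\mathit{split}(\mathcal H,\mathcal H^{ct})$. Now apply Fact 2.2(1).

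(2) The vertices whose bags contain a given clique form a nonempty subtree. Apply this to the cliques $Z$, $Z\cup\hat v$, and $Z\cup\hat v\cup\hat w$ for each edge $vw$ of $A$. This shows that the trace is a tree decomposition. A bag containing $Z$ lies in an $h$-squad, so by (S2) its trace lies in $h$. □

### 6.2. Split vs Greedy and Soft Decompositions

**Theorem 6.3.** *For every $t\ge1$, there is a hypergraph $\mathcal H$ with $\textit{sp-hw}(\mathcal H)\le2t$, while $\textit{gr-hw}(\mathcal H)\ge3t$ and $\mathit{shw}(\mathcal H)\ge3t$. In particular, $\mathcal C_{gtp}\subsetneq\mathcal C_{split}$.*

**Proof.** Let $X=\{x_1,x_2,x_3\}$ and $Y=\{y_1,y_2,y_3\}$. The graph $A$ consists of the clique $X\cup Y$ and six further nodes $a,b,d,a',b',d'$. The nodes $a,b,d$ are adjacent to all of $X$, and we add the edges
$$ab,\quad ad,\quad by_1,\quad by_2,\quad dy_2.$$
The edges at $a',b',d'$ are the mirror images of those at $a,b,d$, obtained by adding primes and exchanging $x_j$ with $y_j$. The views are
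$$h_0=X\cup Y\cup\{a,a'\},\qquad h_1=X\cup\{y_1,y_2,b\},$$
$$h_2=X\cup\{y_2,b,d\},\qquad h_3=X\cup\{a,b,d\},$$
and the mirror images $h_1',h_2',h_3'$. The view $h_0$ is the union of the cliques $X\cup\{a\}$ and $Y\cup\{a'\}$. Each other view is a clique plus at most one node. So this is a 2-arena. Let $\mathcal H=\mathcal H(A,\mathcal F,t)$.

*Split width.* The $[h_0]$-component $\{b\}$ has the outer component $\{y_3,a',b',d'\}$, which splits $y_3$ from each of $a,b,d$. Symmetrically, $x_3$ is split from each of $a',b',d'$. Thus the clique $X\cup Y$ is a piece of $h_0$. The path of bags
$$h_3,\ h_2,\ h_1,\ X\cup Y,\ h_1',\ h_2',\ h_3'$$
is a tree decomposition of $A$, and Lemma 6.2(1) applies.

*Greedy width.* Let $j$ range over $\{1,2,3\}$. The Robber answers $h_j$ by going to $y_3$, answers $h_j'$ by going to $x_3$, and answers $h_0$ by going to $d$ or $d'$. She can do so in the first round. By symmetry, two cases remain.

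After $h_j$, her territory contains $y_3$ and $d'$, and $x_3$ is adjacent to it. So every required answer is available.

After $h_0$, let her territory be $\{d\}$, with border $X\cup\{y_2,a\}$. She stays against $h_0$, and steps to $x_3$ against $h_j'$. Against $h_1$ or $h_2$ she follows the path $d,a,b,y_1,y_3$. Against $h_3$ she follows $d,y_2,y_3$.

She is never captured, so Lemma 5.1 gives $\textit{gr-hw}(\mathcal H)\ge3t$.

*Soft width.* Suppose a tree decomposition has all its bags in $\mathrm{Soft}^0_k$, with $k<3t$. The clique $Z\cup\hat X\cup\hat Y$ lies in a bag $B=(\bigcup\lambda)\cap\mathrm{Fr}(C)$, and $\bigcup\lambda$ must be an $h_0$-squad. The frontier of any single node of $\mathcal H$ includes $\hat a$ or $\hat a'$. Hence $B$ includes one of them, say $\hat a$.

The trace is then a tree decomposition of $A$ with the extra edge $ay_1$. By (T1), one of its bags contains $a$, $b$ and $y_1$. No view contains these three nodes, contradicting Lemma 6.2(2). □

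Every fixed level of the soft hierarchy is also a monotone method with a polynomial list of bags, for fixed width. The next result shows that no such level could replace our list in Theorem 4.2.

**Theorem 6.4.** *For all $i\ge0$ and $t\ge1$, there is a hypergraph $\mathcal H$ with $\textit{sp-hw}(\mathcal H)\le\textit{gr-hw}(\mathcal H)\le3t$ and $\mathit{shw}^i(\mathcal H)\ge4t$.*

**Proof.** Let $N$ be large, to be fixed below, and put $L=2N+1$. The graph $A$ has a path $q_1\cdots q_L$ and three further sets of nodes $X=\{x_j\}$, $Y=\{y_j\}$ and $U=\{u_j\}$, with $1\le j\le N$. The sets $X\cup Y\cup\{q_L\}$ and $U\cup\{q_1\}$ are cliques, and $x_j$ is adjacent to $u_j$. Indices of $y$ and $u$ are read modulo $N$. With $W=X\cup Y\cup U$, the views are
$$h_0=W\cup\{q_1\},\qquad h_L=W\cup\{q_L\},$$
$$h_l=(W\setminus\{y_l,u_l\})\cup\{q_l,q_{l+1}\}\qquad(1\le l\le 2N).$$
Each view is a union of three cliques, namely its parts in $X\cup Y$, in $U$, and on the path. Let $\mathcal H=\mathcal H(A,\mathcal F,t)$.

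*Greedy width.* The Captain plays $h_0,h_1,\dots,h_L$ in order. For $0\le l\le2N$, put $O_l=Y\cup\{q_{l+2},\dots,q_L\}$ and $D_l=O_l\setminus h_l$. After $h_0$, the Robber is in $D_0$. The border $\partial O_l=X\cup\{q_{l+1}\}$ is contained in both $\partial D_l$ and $h_{l+1}$. So from $D_l$ she cannot leave $O_l$. If $l<2N$, she must enter $O_l\setminus h_{l+1}=D_{l+1}$. If $l=2N$, she is captured. Lemma 5.1 gives $\textit{gr-hw}(\mathcal H)\le3t$.

*Soft bags.* Fix $k<4t$. For each of the $2t$ copy indices $\kappa$, let $X_\kappa$ and $Y_\kappa$ be the corresponding copies of $X$ and $Y$. Call a set $S$ *$\beta$-lopsided* if, for every $\kappa$,
$$|S\cap X_\kappa|\le\beta\quad\text{or}\quad|Y_\kappa\setminus S|\le\beta.$$
Every hyperedge of $\mathcal H$ is 2-lopsided.

In $A$, the frontier of each $D_l$ contains $Y$. The only other components left by views are $\{q_1,\dots,q_{l-1},u_l\}$ for $1\le l\le 2N$, and $\{q_1,\dots,q_{2N}\}$. Their frontiers contain at most one node of $X$. By (S1) and (S2), every frontier used in the definition of the soft hierarchy is therefore 1-lopsided.

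The union and the intersection of a $\beta$-lopsided and a $\beta'$-lopsided set are $(\beta+\beta')$-lopsided. By induction on the level, all members of $\mathrm{Soft}^i_k$ are $\beta$-lopsided, for some $\beta$ depending only on $i$ and $t$. Choose $N>2t\beta$. Then every member of $\mathrm{Soft}^i_k$ that includes $\hat X$ also includes a whole class $\hat y_j$.

*Soft width.* Suppose a tree decomposition has all its bags in $\mathrm{Soft}^i_k$. Let $A'$ be the chordal supergraph of $A$ obtained by making each bag of its trace a clique. Every clique of $A'$ lies in a view. Hence nonconsecutive path nodes are nonadjacent in $A'$, and neither $y_l$ nor $u_l$ forms a triangle with $q_lq_{l+1}$.

For $j\le N$, apply (T4) to the edge $q_jq_{j+1}$ of the cycle $q_1\cdots q_L\,x_j\,u_j$. The third node must be $x_j$, so $q_{j+1}\cdots q_L\,x_j$ is a cycle of $A'$. Applying (T4) to its edge $q_{N+1}q_{N+2}$ shows that $x_j$ is adjacent to $q_{N+1}$.

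Thus $X\cup\{q_{N+1}\}$ is a clique of $A'$ and lies in a bag of the trace. By the choice of $N$, that bag also contains some $y_j$. So $q_{N+1}\cdots q_L\,y_j$ is a cycle of $A'$. By (T4), its edge $q_{N+j}q_{N+j+1}$ forms a triangle with $y_j=y_{N+j}$, a contradiction. □

## 7. Related Literature on Monotonicity and Candidate Bags

Seymour and Thomas [21] proved that monotonicity costs nothing in the game for treewidth. Adler [1, 2] showed that this fails for marshals. The locks of Section 5.1 follow an idea from her examples, where nodes adjacent to everything force the marshals to use prescribed combinations of hyperedges.

The results closest to Theorem 3.6 are due to Greco and Scarcello. They proved that every winning strategy of the Captain can be made monotone [15], and that this takes polynomial time for greedy strategies [16]. Their transformation removes cops from a position according to how the strategy continues. Theorem 3.6 shows that at most $n$ subsets of each cop set are enough, whatever the continuation.

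Pieces are related to the decomposition by clique separators of Tarjan [22] and Leimer [18], applied after the borders of the $[M]$-components have been made cliques. Clique separators and their generalizations are also used to preprocess treewidth computations [4].

Computing decompositions from a list of candidate bags goes back to Bouchitté and Todinca [5], and was developed for hypergraphs in [10]. Gottlob, Miklós and Schwentick [14] showed that tractable approximations of generalized hypertree decompositions are dominated by tractable subedge-based methods. One can always obtain such subedges by running the given method. Corollary 4.3 obtains them in logarithmic space for a method that is P-complete to run.

Finally, the soft bags of Lanzinger et al. [17] are exactly the sets in item (1) of Definition 4.1, that is, the cop sets that open a greedy round. Theorem 6.4 shows that these sets do not capture greedy play, even after any fixed number of steps of the soft hierarchy.

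## 8. Conclusion and Future Work

Deciding whether the greedy Captain wins is P-complete. Yet whenever he wins, a tree projection can be found in NC², by splitting the possible cop sets into pieces and playing monotonically. The same procedure also decomposes instances on which he loses.

Several questions remain. We do not know whether greedy hypertree width is P-complete for the fixed widths $2\le k\le12$. We have not determined how far split hypertree width can be from the other widths; the inequality $\mathit{hw}\le3\,\mathit{ghw}+1$ [3] limits each ratio asymptotically to 3. It would also be useful to shorten the list of Definition 4.1, whose $O(m^2n^3)$ members we have made no attempt to minimize.
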